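# Tight Guarantees for Affine Policies in Robust Supply Chains with Interval Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite-horizon, single-product inventory problems in which each demand lies in a known interval, unmet demand is backlogged, and all costs are convex and nonnegative. Iancu, Sharma and Sviridenko proved that, with one stocking point, policies affine in past demands are worst-case optimal. They singled out bounds on cumulative orders as the feature that destroys this property. We determine how much affine policies can lose once it is gone.

With cumulative order bounds, the best affine policy costs at most 3 times the optimum, and at most twice the optimum if the bounds are one-sided. In a serial chain of $N\ge2$ echelons with zero lead times, the factor is $2N$. These factors hold for every horizon, and none can be lowered when horizons and time-varying data are unrestricted. The factor $2N$ is a case of a general bound for convex costs on differences of cumulative quantities. It is achieved by a first-in-first-out rule, obtained from a convex program with only two demand scenarios.

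## 1 Introduction

Affine decision rules are a standard way to make dynamic robust problems tractable [Ben-Tal et al., 2004]. Two early applications were flexible commitment contracts [Ben-Tal et al., 2005] and multi-echelon supply chains [Ben-Tal et al., 2009]. Both motivate the following model.

**Problem 1.** *A product moves through $N$ echelons in series. Echelon 1 serves customer demands, each known only to lie in an interval, and backlogs shortages. In every period, shipments are chosen before the demand is seen and arrive immediately. Each shipment and each stock level has a convex, nonnegative cost, and a contract may also bound the cumulative orders. The goal is a shipping policy with the least worst-case total cost.*

For $N=1$ without cumulative bounds, affine policies are optimal. Bertsimas et al. [2010] proved this for linear ordering costs, and Iancu et al. [2013] proved it for all convex costs by means of supermodularity. The former paper gives a counterexample with cumulative bounds. The latter concludes that these bounds are the only obstacle to affine optimality in the contract model of Ben-Tal et al. [2005]. This raises a quantitative question: how large is the obstacle? The optimality proof is an induction over periods, so one might expect the loss to accumulate with the horizon once the induction breaks.

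The later work that we know of does not answer this question. Georghiou et al. [2025] and Leclère [2026] give conditions for exact optimality in two-stage problems, and Murthy and Padmanabhan [2026] do so for a class of distributionally robust control problems. Lu and Sturt [2022] show that the best affine rule is sparse in certain production-inventory models. Approximation guarantees mostly concern covering problems, in two stages [Bertsimas and Goyal, 2012, El Housni and Goyal, 2021] or in many [Thomä et al., 2022], and they grow with the problem dimension. In covering models the largest demand is always the worst case, so the tension between holding and shortage costs under interval demand does not arise.

We obtain three results, all for interval demands and convex nonnegative costs.

- If every cost depends on the difference of two cumulative quantities, and at most $n$ such quantities link past and future at any date, then an affine policy is within a factor $2n$ of optimal. For piecewise affine costs, it is found by a linear program of size linear in the input.
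- For serial chains with $N\ge2$ echelons and no cumulative bounds, the supremum of the ratio between the affine and optimal costs is exactly $2N$. It thus jumps from 1 to 4 when a second echelon is added.
- For one echelon with cumulative order bounds, the supremum is exactly 3. It is exactly 2 with only upper bounds or only lower bounds.

Several ingredients come from elsewhere. Convex costs on differences of cumulative quantities are the basic example of $L^\natural$-convexity [Murota, 2003, Zipkin, 2008]. Matching supply to demand in order of arrival is familiar from Axsäter [1990] and Muharremoglu and Tsitsiklis [2008]. Our adversary uses martingale multipliers in the spirit of Rockafellar and Wets [1976]. The nested blocks in our main example were suggested by the multiscale prediction problems of Drucker [2013] and Qiao and Valiant [2019]. The factor 3 builds directly on the interpolation step of Iancu et al. [2013].

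Section 2 formalizes two questions, and Sections 3 and 4 answer them. Section 5 concludes. The Appendix holds background and technical proofs.

### 1.1 Notation

The horizon is $T$. The demand vector $d$ lies in a box $\mathcal D$, with vertex set $\operatorname{ext}(\mathcal D)$. Intervals of length zero are allowed. After translating the demands and the arguments of the costs, we may take $d_t\in[0,r_t]$. We write $D_t=\sum_{s\le t}d_s$, $R_t=\sum_{s\le t}r_s$, and $(x)_+=\max(x,0)$. Superscripts $+$ and $-$ generally refer to the scenarios $d=r$ and $d=0$. We use twice the elementary fact that

$$\max(a,a')-\max(b,b')\ \text{ and }\ \min(a,a')-\min(b,b')\ \text{ lie between }\ a-b\ \text{ and }\ a'-b'. \tag{1}$$

## 2 Problem Statement

A *difference model* consists of a finite directed graph $(\mathcal V,E)$, a date $\tau(v)\in\{0,\dots,T\}$ for each node, and a convex function $\varphi_e:\mathbb R\to[0,\infty]$ for each edge. Infinite values encode constraints. The graph contains *demand nodes* $0,\dots,T$, with $\tau(t)=t$. All other nodes are *decision nodes*.

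A policy gives each node a value $X_v(d)$ that depends only on $d_1,\dots,d_{\tau(v)}$, with $X_t=D_t$ at demand nodes. Its cost is

$$\sup_{d\in\mathcal D}\ \sum_{e=(u,v)\in E}\varphi_e\big(X_u(d)-X_v(d)\big).$$

Let $J^\star$ be the infimum of this cost over all policies, and $J^{\rm aff}$ the infimum over affine policies.

Let $B_t$ be the set of nodes of date at most $t$ that are adjacent to a node of later date. The model has *width at most* $n\ge1$ if $|B_t|\le n$ for all $t$. The values on $B_t$, measured relative to $D_t$, form a state for dynamic programming.

**Problem 2.** *How large can $J^{\rm aff}/J^\star$ be in a difference model of width at most $n$?*

The contract model has more structure. Let $Q_t$ be the cumulative order through period $t$, chosen at date $t-1$, with $Q_0=0$. The total cost is

$$\sum_{t=1}^T\big[c_t(Q_t-Q_{t-1})+h_t(Q_t-D_t)+k_t(Q_t)\big], \tag{2}$$

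with $c_t,h_t,k_t:\mathbb R\to[0,\infty]$ convex. Initial stock is absorbed into $h_t$. Cumulative bounds correspond to $k_t$ being zero on an interval and infinite outside it. The case $k_t=0$ is the one solved by Iancu et al. [2013].

**Problem 3.** *How large can $J^{\rm aff}/J^\star$ be in model (2)?*

Capacities and commitments chosen before period 1 only parameterize the costs. Our bounds hold for each such choice, and hence also after optimizing over it.

The following lemma lets us work with finitely many scenarios.

**Lemma 1.** *Suppose a policy is defined on $\operatorname{ext}(\mathcal D)$ and costs at most $C<\infty$ there.*

1. *It extends to a policy of cost at most $C$ on $\mathcal D$.*
2. *There are convex, piecewise affine functions $\hat\varphi_e\ge\varphi_e$ with compact domains that leave its cost on $\operatorname{ext}(\mathcal D)$ unchanged.*

*Proof.* For the first claim, round each $d_t$ independently to $\tilde d_t\in\{0,r_t\}$ with mean $d_t$. Set $X_v(d)=\mathbb E X_v(\tilde d)$ and apply Jensen's inequality. For the second, interpolate $\varphi_e$ between the finitely many arguments that occur, and put $+\infty$ outside their convex hull. □

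## 3 Discussion of Problem 2

Consider two plans $X^+,X^-\in\mathbb R^{\mathcal V}$, intended for the highest and lowest demands. Thus $X_t^+=R_t$ and $X_t^-=0$ at demand nodes. Call $\ell_v=X_v^+-X_v^-$ the *level* of $v$, and write $x_e^\pm=X_u^\pm-X_v^\pm$ for $e=(u,v)$. Define

$$W=\inf\Big\{\sum_{e}\max\{\varphi_e(x_e^+),\varphi_e(x_e^-)\}\ :\ 0\le\ell_v\le R_{\tau(v)}\ \text{ for all }v\Big\}. \tag{3}$$

Each feasible pair of plans defines the *first-in-first-out policy*

$$X_v(d)=X_v^-+\sum_{s:\,r_s>0}\frac{\operatorname{length}\big([0,\ell_v]\cap[R_{s-1},R_s]\big)}{r_s}\,d_s. \tag{4}$$

**Theorem 1.** *In a difference model of width at most $n$, the cost of policy (4) is at most the objective value of its pair of plans in (3). Moreover,*

$$J^\star\le J^{\rm aff}\le W\le 2n\,J^\star .$$

Only the last inequality is difficult. Program (3) charges each edge its own worst case, whereas nature must choose one demand path for all edges. Some edges become expensive only after a long run of high demand. Others become expensive only if demand is unpredictable in the middle of that run. We show that at each date these competing requirements fall into $2n$ groups, one for each node of $B_t$ and each direction of demand. A suitable random demand process serves every group with probability $1/(2n)$.

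### 3.1 Proof of Theorem 1

Rule (4) is nonanticipative because $\ell_v\le R_{\tau(v)}$, and it returns $D_t$ at demand node $t$. Each coefficient is nondecreasing in $\ell_v$. Hence $X_u(d)-X_v(d)$ is monotone in $d$ and lies between $x_e^-$ and $x_e^+$. Convexity gives the first assertion, and with it $J^{\rm aff}\le W$.

Now fix a policy of cost at most $C<\infty$ on $\operatorname{ext}(\mathcal D)$. We prove $W\le2nC$, after three simplifications.

*We may assume all $r_t>0$.* If $r_t=0$, identify demand nodes $t-1$ and $t$, and lower all dates $\ge t$ by one. This does not increase the width.

*We may assume all costs are finite and piecewise affine.* Take $\hat\varphi_e$ from Lemma 1 and continue it outside its domain with slopes $\pm K$, for large $K$. The result for these costs gives plans of value at most $2nC$. As $K\to\infty$, their vectors $(x_e^\pm)$ stay in a fixed polyhedron and approach the compact domains. A limit point has value at most $2nC$ for $\hat\varphi$, and hence for $\varphi$.

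*We may drop the constraints $\ell_v\ge0$.* By (1), replacing $X^+$ with $\max(X^+,X^-)$ restores them without raising the objective.

The relaxed problem is a feasible linear program, bounded below. Fix a minimizer $(X^+,X^-)$. Put $\Phi_e=\max\{\varphi_e(x_e^+),\varphi_e(x_e^-)\}$, so that $W=\sum_e\Phi_e$. For a sign $\sigma\in\{+,-\}$, write $Y_v^\sigma=\sigma\,(X_v(d)-X_v^\sigma)$, where $X(d)$ is the fixed policy.

**Lemma 2.** *There are weights $\lambda_e^\pm\ge0$ with $\lambda_e^++\lambda_e^-=1$, and flows $f^\pm\in\mathbb R^E$, with these properties.*

1. *For every $e=(u,v)$, $\sigma$ and $d$,*
$$\lambda_e^\sigma\varphi_e\big(X_u(d)-X_v(d)\big)\ge\lambda_e^\sigma\Phi_e+f_e^\sigma\,(Y_u^\sigma-Y_v^\sigma). \tag{5}$$
2. *Each $f^\sigma$ is a sum of positively weighted simple paths and cycles that follow the direction of the flow. Every path starts at a demand node, ends at a node $z$ with $\ell_z=R_{\tau(z)}$, and contains no node of date earlier than $\tau(z)$.*
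3. *At each decision node, the paths of $f^+$ and the paths of $f^-$ that end there have equal total weight.*

*Proof.* The optimality conditions provide convex weights $\lambda_e^\sigma$, positive only if $\varphi_e(x_e^\sigma)=\Phi_e$, and subgradients $\zeta_e^\sigma\in\partial\varphi_e(x_e^\sigma)$. They also provide multipliers $\theta_v\ge0$, positive only if $\ell_v=R_{\tau(v)}$. With $f_e^\sigma=\sigma\lambda_e^\sigma\zeta_e^\sigma$, stationarity says that both flows have net inflow $\theta_v$ at each decision node $v$. The subgradient inequality gives (5).

If $\lambda_e^\sigma>0$, then
$$\varphi_e(x_e^\sigma)\ge\varphi_e(x_e^{-\sigma})\ge\varphi_e(x_e^\sigma)+\zeta_e^\sigma(x_e^{-\sigma}-x_e^\sigma).$$
Thus $f_e^\sigma(\ell_u-\ell_v)\ge0$, so flow never moves to a higher level.

Decompose each flow into cycles and paths from sources to sinks. Sources are demand nodes. Sinks are demand nodes or nodes with $\theta_z>0$, and the latter receive weight $\theta_z$ from each flow. Finally, a node $v$ on a path ending at $z$ satisfies $R_{\tau(v)}\ge\ell_v\ge\ell_z=R_{\tau(z)}$. Since $R_t$ is strictly increasing, $\tau(v)\ge\tau(z)$. □

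The next lemma is the source of the constant. Put $p=1/(2n)$.

**Lemma 3.** *Let $k$ range over $2n$ indices, let $\nu(k)\in[0,1]$, and put $S=\sum_k\nu(k)$. Let $\iota(k)$ be random variables with $0\le\iota(k)\le1-\nu(k)$ and $\mathbb E\iota(k)=p(1-\nu(k))$. Then there is a function $\beta\in[0,1]$ of $\iota$ such that $\mathbb E\beta=p$ and $\max_k\iota(k)+\beta S\le1$.*

*Proof.* If $S=0$, take $\beta=p$. Otherwise let $\bar\beta=\min\{1,(1-\max_k\iota(k))/S\}$. It suffices to prove $\mathbb E\bar\beta\ge p$, since we can then scale $\bar\beta$ down.

If $S\ge1$, then $\mathbb E\bar\beta\ge(1-\sum_k\mathbb E\iota(k))/S=p$.

If $S<1$, put $u_k=\iota(k)/(1-\nu(k))\in[0,1]$, which has mean $p$. For every $k$,
$$\frac{1-\iota(k)}S=\frac{1-u_k}S+\frac{u_k\nu(k)}S\ge1-u_k\Big(1-\frac{\nu(k)}S\Big).$$
Therefore $\bar\beta\ge1-\sum_ku_k(1-\nu(k)/S)$. The right side has mean $1-p(2n-1)=p$. □

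We now complete the proof of the theorem in three steps.

**Step 1: cutting the paths.** Let $\gamma$ be a path from Lemma 2, with sign $\sigma$ and weight $\omega_\gamma$. It runs from a demand node $t_\gamma$ to a node $z_\gamma$ of date $s_\gamma\le t_\gamma$. For $s_\gamma\le t\le t_\gamma$, let $b_\gamma(t)$ be its first node of date at most $t$.

*Piece $t$* of $\gamma$ runs from $b_\gamma(t)$ to $b_\gamma(t-1)$ if $t>s_\gamma$, and from $b_\gamma(t)$ to $z_\gamma$ if $t=s_\gamma$. The pieces, some possibly empty, partition the edges of $\gamma$.

For $s_\gamma\le t<t_\gamma$ we have $b_\gamma(t)\in B_t$, and we call $k_\gamma(t)=(b_\gamma(t),\sigma)$ the *token* of $\gamma$ at date $t$. Pad $B_t$ with dummy elements, so that each date $t<T$ has exactly $n$ tokens of each sign.

Let $F_t(k)$ be the total weight of paths with token $k$ at date $t$. Let $\nu_t(k)$ be the fraction of this weight that has $s_\gamma=t$. If $F_t(k)=0$, put $\nu_t(k)=1$.

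**Step 2: the demand process.** For $t=0,\dots,T-1$ we construct a random set $A_t$ of tokens. All its members have the same sign, and each token belongs to it with probability $p$.

Given the earlier sets, define
$$\iota_t(k)=\frac1{F_t(k)}\sum_{\gamma:\ k_\gamma(t)=k,\ s_\gamma<t}\omega_\gamma\,\mathbf 1\{k_\gamma(t-1)\in A_{t-1}\},$$
with $\iota_t(k)=0$ if the sum is empty. These variables satisfy the hypotheses of Lemma 3, and in each outcome they are nonzero for at most one sign. Take $\beta_t$ from that lemma and set
$$\pi_t(k)=\iota_t(k)+\beta_t\nu_t(k).$$
Then $\mathbb E\pi_t(k)=p$, and
$$\max_v\pi_t(v,+)+\max_v\pi_t(v,-)\le1.$$

Draw a fresh uniform variable $U_t\in[0,1]$ and let
$$A_t=\{(v,+):U_t<\pi_t(v,+)\}\cup\{(v,-):U_t>1-\pi_t(v,-)\}.$$
This set has only one sign, and
$$\mathbb P(k\in A_t\mid U_0,\dots,U_{t-1})=\pi_t(k). \tag{6}$$
Nature plays $d_{t+1}=r_{t+1}$ if $A_t$ contains a positive token, and $d_{t+1}=0$ otherwise. Finally, put $\beta_T=p$.

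**Step 3: the expected cost.** Give piece $t$ of $\gamma$ the intensity
$$\xi_{\gamma,t}=\begin{cases}\mathbf 1\{k_\gamma(t-1)\in A_{t-1}\},&t>s_\gamma,\\ \beta_t,&t=s_\gamma.\end{cases}$$
Give each cycle intensity $p$. Let $\mu_e^\sigma$ be the weighted average intensity of the pieces and cycles of $f^\sigma$ through $e$, or $p$ if there are none.

Then $\mu_e^\sigma\in[0,1]$ and $\mathbb E\mu_e^\sigma=p$. Since costs are nonnegative, $\varphi_e\ge\sum_\sigma\mu_e^\sigma\lambda_e^\sigma\varphi_e$. So (5) yields
$$C\ge pW+\mathbb EZ,\qquad Z=\sum_\sigma\sum_{e=(u,v)}\mu_e^\sigma f_e^\sigma(Y_u^\sigma-Y_v^\sigma).$$
It remains to show that $\mathbb EZ=0$.

Cycles contribute nothing to $Z$, and each piece telescopes. Put $\eta_t^\sigma(v)=Y_v^\sigma-Y_t^\sigma$, where the subscript of $Y_t^\sigma$ is the demand node $t$.

If $t>s_\gamma$ and $\xi_{\gamma,t}=1$, then $d_t$ is at the extreme indicated by the sign $\sigma$ of $\gamma$, so $Y_t^\sigma=Y_{t-1}^\sigma$. Hence a piece with $t>s_\gamma$ contributes
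$$\omega_\gamma\xi_{\gamma,t}\big[\eta_t^\sigma(b_\gamma(t))-\eta_{t-1}^\sigma(b_\gamma(t-1))\big].$$
The piece with $t=s_\gamma$ contributes $\omega_\gamma\beta_t[\eta_t^\sigma(b_\gamma(t))-\eta_t^\sigma(z_\gamma)]$. Since $b_\gamma(t_\gamma)$ is the demand node $t_\gamma$, summation by parts gives
$$Z=\sum_\gamma\omega_\gamma\sum_{t=s_\gamma}^{t_\gamma-1}(\xi_{\gamma,t}-\xi_{\gamma,t+1})\,\eta_t^\sigma(b_\gamma(t))\;-\;\sum_\gamma\omega_\gamma\beta_{s_\gamma}\,\eta_{s_\gamma}^\sigma(z_\gamma).$$

The last sum is zero. Indeed, let $z$ be an endpoint of date $t$. If $z$ is a demand node, then $\eta_t^\sigma(z)=0$. Otherwise $\eta_t^+(z)+\eta_t^-(z)=R_t-\ell_z=0$, and the two signs carry equal weight by Lemma 2.

Grouping the first sum by tokens gives
$$Z=\sum_{t=0}^{T-1}\ \sum_{k=(v,\sigma):\,v\in B_t}F_t(k)\,\big(\pi_t(k)-\mathbf 1\{k\in A_t\}\big)\,\eta_t^\sigma(v).$$
Because $\tau(v)\le t$, the value $\eta_t^\sigma(v)$ is determined by $d_1,\dots,d_t$, and hence by $U_0,\dots,U_{t-1}$. By (6), every term has mean zero. Thus $W\le C/p=2nC$. □

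### 3.2 Examples and Discussion

In a serial chain, let $X_t^j$ be the cumulative shipment into echelon $j$ through period $t$. It has date $t-1$. With $X_0^j=0$ and $X_t^0=D_t$, the cost is

$$\sum_{t=1}^T\sum_{j=1}^N\big[c_t^j(X_t^j-X_{t-1}^j)+h_t^j(X_t^j-X_t^{j-1})\big]. \tag{7}$$

Here $B_t=\{X_{t+1}^1,\dots,X_{t+1}^N\}$, so the width is at most $N$. The same holds for assembly systems with $N$ facilities, and for added costs on the echelon stocks $X_t^j-D_t$. Lead times $L_j$ add at most $\sum_jL_j$ to the width. Cumulative bounds add only the demand node 0.

If the costs are piecewise affine with at most $m$ pieces, then (3) is a linear program of size $O(|\mathcal V|+m|E|)$. For (7), this is $O(mNT)$.

### 3.3 Application to Problem 1

For $N=1$, Theorem 1 gives a factor 2, although the best affine policy is optimal. For every larger $N$, the factor is exact.

**Theorem 2.** *For each $N\ge2$, the supremum of $J^{\rm aff}/J^\star$ over serial chains (7) with $0<J^\star<\infty$ is $2N$. This remains true if demands, shipments and the stocks of echelons $2,\dots,N$ must be nonnegative.*

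In the example, each echelon must guess demand on its own time scale. Against a nonlinear policy, nature can exploit essentially one scale, and only one of the two kinds of error on that scale. An affine policy is forced to pay for both kinds, on all scales, in a single scenario.

#### 3.3.1 Construction

Fix an integer $m\ge2$ and $\varepsilon\in(0,1/2)$. There are two kinds of periods. In a *demand period*, a demand in $[0,1]$ arrives and all shipments must be zero. In a *shipping period*, demand is zero and only the named echelons may ship.

We allow negative shipments for now, and write $X^j$ and $D$ for current cumulative values. There are no costs or constraints besides those listed.

A **block of level 1** has three steps.

1. Echelon 1 ships any amount. Let $y=X^1-D$.
2. A demand $w$, the *seed*, arrives. The cost is $(D-X^1)_+=(w-y)_+$.
3. A demand $w^-$, the *low test*, arrives. Echelon 1 then ships a nonnegative amount, subject to $D\le X^1\le X^2+1+\varepsilon$. The cost is $M=X^1-D$.

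A **block of level $j\ge2$** has five steps.

1. Echelon $j$ ships any amount. Let $s_0=X^j-D$.
2. A seed $w$ arrives. Echelon $j$ then ships an amount in $[0,1-\varepsilon]$.
3. There follow $m$ blocks of level $j-1$. For each demand within them, echelon $j$ makes a *tracking shipment* in $[0,1]$. It comes directly after that demand, except that for the low test of a level-1 block it comes after that block ends. Let $s=X^j-D$ at the end of this step.
4. Echelons $1,\dots,j-1$ ship so that $X^1=\dots=X^{j-1}=D$, subject to $X^j-X^{j-1}\le\varepsilon$. A demand $w^+$, the *high test*, arrives. These echelons then ship a common nonnegative amount, subject to $X^1\le D$ and $X^{j-1}\le X^j+1$. Let $P=D-X^1$.
5. The same echelons again ship so that $X^1=\dots=X^{j-1}=D$. A low test $w^-$ arrives. They then ship a common amount of at most 1, subject to $X^1\ge D$ and $X^{j-1}\ge X^j$. Let $M=X^1-D$.

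The block's own cost, excluding its sub-blocks, is $m^{j-1}(P+M)/\varepsilon$. The instance consists of one block of level $N$. It has the form (7) and contains $m^{N-j}$ blocks of level $j$.

Steps 4 and 5 amount to the constraints

$$s\le\varepsilon,\qquad (w^+-1-s)_+\le P\le w^+,\qquad (s-w^+-w^-)_+\le M\le1-w^-. \tag{8}$$

In a level-1 block, let $s'$ be the value of $X^2-D$ just before the low test. The constraints of that block amount to

$$(y-w-w^-)_+\le M\le1-w^-+\varepsilon+s'. \tag{9}$$

#### 3.3.2 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, we estimate both values of the instance above.

*Affine policies.* Take an affine policy of finite cost. Let $d^*$ be the scenario in which all low tests are 0, and all seeds and high tests are 1.

Consider a block of level $j\ge2$. By (8), the affine function $P$ vanishes on the facet $w^+=0$, so $P=\kappa w^+$ for a constant $\kappa$. Likewise $M=\kappa'(1-w^-)$. Fix the history before the block, which fixes $s_0$.

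- If all uncertain demands in the block are 1, then $s\le s_0-\varepsilon$, so $\kappa\ge\varepsilon-s_0$.
- If they are all 0, then $s\ge s_0$, so $\kappa'\ge s_0$.

At $d^*$ we therefore have $P+M=\kappa+\kappa'\ge\varepsilon$, and the block's own cost is at least $m^{j-1}$.

Now consider a level-1 block. We must have $s'\le\varepsilon$, since otherwise a continuation with zero demands would violate $s\le\varepsilon$ in the enclosing level-2 block. Fix the earlier demands as in $d^*$, and view $M$ as an affine function of $(w,w^-)$. By (9),
$$M(1,0)=M(0,0)+M(1,1)-M(0,1)\ge y-2\varepsilon.$$
So the block costs at least $(1-y)+(y-2\varepsilon)$ at $d^*$. Summing over all blocks,

$$J^{\rm aff}\ge m^{N-1}(N-2\varepsilon). \tag{10}$$

*A nonlinear policy.* By Lemma 1, we need only treat demands in $\{0,1\}$. Each block starts with a guess $y\in\{0,\frac12,1\}$ of its seed. The top block guesses $\frac12$. A sub-block guesses its parent's seed if all uncertain demands so far in the parent's step 3 have equalled that seed. Otherwise it guesses $\frac12$.

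At level $j\ge2$, choose $s_0=\varepsilon y$ and ship $(1-\varepsilon)w$ in step 2. Then $X^j-D=\varepsilon(y-w)$. In step 3, keep $X^j-D$ unchanged after a demand equal to $w$, and bring it to zero after any other demand. These shipments lie in $[0,1]$, because the value being tracked is in $[-\varepsilon,0]$ if $w=1$ and in $[0,\varepsilon]$ if $w=0$.

Take $P$ and $M$ at their lower bounds in (8). This is feasible and gives $P+M\le|s|$. Call the block *flat* if all uncertain demands in step 3 equal $w$. Its own cost is at most $m^{j-1}|y-w|$ if it is flat, and zero otherwise.

At level 1, set $X^1-D$ equal to the guess and take $M$ at its lower bound in (9). This is feasible because $s'\ge-\varepsilon$. The cost is at most $|y-w|$.

By induction on the level, a block whose uncertain demands all equal its guess costs nothing, sub-blocks included. Hence the sub-blocks of a flat block cost nothing. In a block that is not flat, the sub-blocks that end before the first deviation cost nothing, and those that start after it guess $\frac12$.

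Let $a_j$ be the largest cost of a level-$j$ block with guess $\frac12$, and $b_j$ the largest with any guess, sub-blocks included. Then $a_1\le\frac12$, $b_1\le1$, and
$$b_j\le\max\{m^{j-1},\,mb_{j-1}\},\qquad a_j\le\max\{\tfrac12m^{j-1},\ b_{j-1}+(m-1)a_{j-1}\}.$$
It follows that $b_j\le m^{j-1}$ and
$$J^\star\le a_N\le m^{N-1}\Big(\frac12+\frac{N-1}m\Big).$$
Also $J^\star>0$, by (10) and Theorem 1. The ratio tends to $2N$ as $m\to\infty$ and $\varepsilon\to0$.

Finally, add a large constant to every demand and shipment, and give the upstream echelons large initial stocks, translating the costs accordingly. The nonlinear policy then obeys all the sign constraints. Imposing them cannot reduce $J^{\rm aff}$. □

## 4 Discussion of Problem 3

Model (2) has width at most 2, so Theorem 1 gives a factor 4. However, one of the two nodes that link past and future is the constant $D_0$. This leads to a smaller factor.

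**Theorem 3.** *In model (2), $J^{\rm aff}\le3J^\star$. If all $k_t$ are nondecreasing, or all are nonincreasing, then $J^{\rm aff}\le2J^\star$.*

*The factor 3 cannot be lowered even if the $k_t$ encode just one upper and one lower cumulative bound. The factor 2 cannot be lowered even if they encode a single bound.*

The idea is to pay in advance for the two extreme scenarios, which costs at most $2J^\star$. These scenarios are then free, and the next lemma shows that the cumulative bounds can be respected at no further cost.

**Lemma 4.** *In model (2), suppose that $k_t=0$, that $c_t$ and $h_t$ are piecewise affine with compact domains, and that $J^\star<\infty$. Let $Q^+$ be a sequence of cumulative orders with zero cost when $d=r$. Let $Q^-\le Q^+$ be one with zero cost when $d=0$. Then some affine policy of cost $J^\star$ satisfies*
$$Q_t^-\le Q_t(d)\le Q_t^+\qquad\text{for all }t\text{ and }d.$$
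*If only one of the two sequences is given, the corresponding inequality can be met.*

The two sequences need not come from a nonanticipative policy.

### 4.1 Dynamic Programming Solution

Under the hypotheses of Lemma 4, let $I_t=Q_{t-1}-D_{t-1}$ and $y_t=Q_t-D_{t-1}$ be the stock before and after ordering. Let $I_t^\pm$ and $y_t^\pm$ be their values along the two given sequences. With $J_{T+1}=0$, the Bellman recursion is
$$g_t(y)=\max_{0\le d\le r_t}\big[h_t(y-d)+J_{t+1}(y-d)\big],\qquad J_t(I)=\min_y\big[c_t(y-I)+g_t(y)\big].$$
These functions are convex and polyhedral, and $J_1(0)=J^\star$. Where $J_t(I)$ is finite, the minimizers form a compact interval $\mathcal Y_t(I)$.

Let $I\le I'$. Convexity gives two exchange properties, since in each case the exchange cannot increase the sum of the two objective values.

**[E1]** If $y\in\mathcal Y_t(I)$, $y'\in\mathcal Y_t(I')$ and $y>y'$, then both positions are optimal at both states.

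**[E2]** If orders $q$ and $q'$ are optimal at $I$ and $I'$ respectively, and $q<q'$, then both orders are optimal at both states.

Call a selection $y^*(I)\in\mathcal Y_t(I)$ *regular* if $y^*(I)$ and $I-y^*(I)$ are nondecreasing. By [E1] and [E2], both $\min\mathcal Y_t$ and $\max\mathcal Y_t$ are regular.

We need two further facts, both proved in the Appendix. The second is the interpolation step of Iancu et al. [2013], with its values at the extreme scenarios recorded.

**Lemma 5.** *Let $J_t(I)<\infty$. If $I\le I_t^+$, then $\min\mathcal Y_t(I)\le y_t^+$. If $I\ge I_t^-$, then $\max\mathcal Y_t(I)\ge y_t^-$.*

**Lemma 6.** *Let $I(d)$ be affine and nonincreasing on a box, with $J_t$ finite on its range. Let $H$ be finite and convex on the box, and supermodular on its vertices. Let $y^*$ be a regular selection on the range of $I$. Then there is an affine function $y(d)$ such that:*

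1. *$y$ is nonincreasing and $y-I$ is nondecreasing;*
2. *$y(d)=y^*(I(d))$ at the lowest and highest vertices;*
3. *$\max_d[H+c_t(y-I)+g_t(y)]\le\max_d[H+J_t(I)]$.*

*Proof of Lemma 4.* We build the orders forward in time. Let $H_t(d)$ be the cost of periods $1,\dots,t-1$. We maintain three properties, all true at $t=1$.

- $Q_{t-1}$ is affine and nondecreasing in $d$, and $I_t$ is nonincreasing.
- $Q_{t-1}(r)\le Q_{t-1}^+$ and $Q_{t-1}(0)\ge Q_{t-1}^-$.
- Each term of $H_t$ is a convex function of a monotone affine function of $d$, and $H_t+J_t(I_t)\le J^\star$ everywhere.

In particular, $H_t$ is finite, convex and supermodular.

Put $a=I_t(r)$ and $b=I_t(0)$. Then $a\le b$, $a\le I_t^+$ and $b\ge I_t^-$. Let $q_a$ be the smallest optimal order at $a$, and $q_b$ the largest optimal order at $b$. By Lemma 5,

$$a+q_a\le y_t^+,\qquad b+q_b\ge y_t^-. \tag{11}$$

We construct a nonincreasing affine function $y$ of $d_1,\dots,d_{t-1}$ such that $Q_t=y+D_{t-1}$ is nondecreasing and

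$$y(r)\le y_t^+,\qquad y(0)\ge y_t^-,\qquad H_t+c_t(y-I_t)+g_t(y)\le J^\star. \tag{12}$$

**[C1]** $q_b\le q_a$. On $[a,b]$, set $y^*(I)=\max\{\min\mathcal Y_t(I),\,I+q_b\}$. By [E2], this is a selection of minimizers. It is regular, with $y^*(a)=a+q_a$ and $y^*(b)=b+q_b$. Lemma 6 and (11) give the required $y$. The order $y-I_t$ is nondecreasing in $d$.

**[C2]** $q_a<q_b$. By [E2], both orders are optimal at $a$ and at $b$. Now compare either of them with an optimal order at an intermediate state $I$. Applying [E2] to the pair $(a,I)$ or the pair $(I,b)$ shows that it is optimal at $I$ too. So every order in $[q_a,q_b]$ is optimal throughout $[a,b]$.

Let $\Delta=Q_{t-1}(r)-Q_{t-1}(0)=R_{t-1}-(b-a)\ge0$, and put
$$\delta=\min\{q_b-q_a,\ \Delta\},\qquad q'=\min\{y_t^+-a,\ q_b-\delta\}.$$
Choose $\alpha\in[0,1]$ with $\alpha\Delta=\delta$, and order
$$q(d)=q'+\alpha\big(Q_{t-1}(r)-Q_{t-1}(d)\big).$$
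This order is nonincreasing in $d$. It lies in $[q',q'+\delta]\subseteq[q_a,q_b]$, so it is optimal for every $d$. Moreover, $y=I_t+q$ is nonincreasing and $Q_t=Q_{t-1}+q$ is nondecreasing.

We have $y(r)=a+q'\le y_t^+$. If $\delta=q_b-q_a$, then $q'=q_a$ and $y(0)=b+q_b\ge y_t^-$. Otherwise $\delta=\Delta$, and
$$y(0)=\min\{y_t^++R_{t-1},\ b+q_b\}\ge y_t^-,$$
because $y_t^++R_{t-1}=Q_t^+\ge Q_t^-=y_t^-$. This proves (12).

In both cases the order is monotone in $d$, and $I_{t+1}=y-d_t$ is nonincreasing. So (12) and the definition of $g_t$ give the three properties at $t+1$. At the end, the cost is at most $J^\star$, and monotonicity gives $Q_t^-\le Q_t(d)\le Q_t^+$.

If only $Q^+$ is given, apply Lemma 6 with $y^*=\min\mathcal Y_t$ in every period. If only $Q^-$ is given, use $\max\mathcal Y_t$. □

### 4.2 Proof of Theorem 3

*Upper bounds.* Take a policy of cost $C<\infty$. By Lemma 1, we may replace $c_t$ and $h_t$ by piecewise affine majorants with compact domains. Let $\bar Q^+$ and $\bar Q^-$ be the policy's cumulative orders at $d=r$ and $d=0$. For each term $e$ of (2), let $\Phi_e$ be the larger of its costs in these two scenarios. Then $\sum_e\Phi_e\le2C$.

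Put $Q^+=\max(\bar Q^+,\bar Q^-)$ and $Q^-=\min(\bar Q^+,\bar Q^-)$. By (1) and convexity, term $e$ costs at most $\Phi_e$ along $Q^+$ with $d=r$, and along $Q^-$ with $d=0$. Each $k_t$ is at most its own $\Phi_e$ throughout $[Q_t^-,Q_t^+]$.

Delete the terms $k_t$, and replace every other term $\varphi_e$ by $(\varphi_e-\Phi_e)_+$. The new problem has optimal value at most $C$, and both sequences have zero cost in it. Lemma 4 gives an affine policy between $Q^-$ and $Q^+$ with new cost at most $C$. Its original cost is at most $C+\sum_e\Phi_e\le3C$.

If all $k_t$ are nondecreasing, take $Q^+=\bar Q^+$ and let $\Phi_e$ be the cost at $d=r$ alone. Then $\sum_e\Phi_e\le C$, and the one-sided form of Lemma 4 gives $2C$. The nonincreasing case is symmetric.

*Tightness.* Consider the following instance with $m+4$ periods. Here $q_t=Q_t-Q_{t-1}$.

| Period $t$ | Demand | Constraints | Cost |
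|---|---|---|---|
| $1,\dots,m$ | $[0,1]$ | none | $\frac2m\lvert Q_t-D_t\rvert$ |
| $m+1$ | $[0,1]$ | $-1\le Q_t-D_t\le0$ | $0$ |
| $m+2$ | $0$ | $q_t\ge0,\ \ Q_t\le D_t,\ \ Q_t\le m$ | $P=D_t-Q_t$ |
| $m+3$ | $[0,1]$ | $-1\le Q_t-D_t\le0$ | $0$ |
| $m+4$ | $0$ | $q_t\le1,\ \ Q_t\ge D_t,\ \ Q_t\ge1$ | $M=Q_t-D_t$ |

Robust feasibility forces $Q_{m+1}=D_m$ and $Q_{m+3}=D_{m+2}$. The remaining constraints become
$$(D_{m+1}-m)_+\le P\le d_{m+1},\qquad(1-D_{m+3})_+\le M\le1-d_{m+3}.$$

An affine $P$ vanishes on the facet $d_{m+1}=0$ and equals 1 at the highest scenario. Thus $P=d_{m+1}$, and similarly $M=1-d_{m+3}$. In each of the first $m$ periods, nature can choose the endpoint farther from $y_t$, at a cost of at least $1/m$. It then plays $d_{m+1}=1$ and $d_{m+3}=0$. Hence $J^{\rm aff}\ge3$.

Now consider demands in $\{0,1\}$ and the following policy. Set $y_1=\frac12$. For $2\le t\le m$, set $y_t=d_1$ as long as all demands have equalled $d_1$, and $y_t=\frac12$ afterwards. Take $P$ and $M$ at their lower bounds.

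If $d_1=\dots=d_m$, the first $m$ periods cost $1/m$, and $P+M\le1$. Otherwise they cost at most $1+1/m$, and $P=M=0$. By Lemma 1, $J^\star\le1+1/m$, so the ratio tends to 3.

Deleting the last two periods leaves a single upper bound and gives a ratio tending to 2. Deleting periods $m+1$ and $m+2$ instead does the same for a single lower bound. As in Theorem 2, adding a constant to all demands and orders allows nonnegative orders to be required. □

### 4.3 Two Consequences

**The usual linear program achieves these factors.** For piecewise affine costs, one normally optimizes over affine orders together with an affine upper bound on each cost term. In the proof above, every truncated term is convex and supermodular in $d$. By Section 6.1, these terms have affine upper bounds whose sum is at most $C$. Adding the constants $\Phi_e$ gives a feasible solution of that program. Its value is therefore at most $3J^\star$, or $2J^\star$ in the one-sided case.

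**The factors apply to the excess over the best case.** Suppose the costs are convex and piecewise affine, of any sign. Suppose also that the minimum $J^0$ of the total cost over both decisions and demands is finite. Then $J^{\rm aff}-J^0\le\rho\,(J^\star-J^0)$, with $\rho=2n$ in Theorem 1 and $\rho=3$ in Theorem 3.

To see this, take a minimizer with demands $d^0$. The optimality conditions give subgradients of the $\varphi_e$ that balance at every decision node. Subtract the corresponding supporting lines from the $\varphi_e$. The total cost becomes $J^0$, plus nonnegative convex edge costs, plus terms $\chi_t(d_t-d_t^0)$ with constants $\chi_t$, each nonnegative on $\mathcal D$.

These last terms do not disturb either proof. In Section 3.1, each endpoint of each demand interval has probability at least $p$, so each term has mean at least $p$ times its maximum. In Section 4, the terms are left untruncated and included in $g_t$ and $H_t$. This preserves monotonicity in $y$ and supermodularity in $d$.

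## 5 Conclusions

Under interval demand and convex nonnegative costs, the loss from affine policies in these models does not accumulate over time. It is controlled by the number of quantities that link past and future. The largest possible ratio is 1 for a single echelon, 2 or 3 with one-sided or two-sided cumulative bounds, and $2N$ for $N\ge2$ echelons in series.

The examples that approach these ratios use time-varying costs and long horizons. We have not determined the exact ratios for stationary data, or whether the dependence on lead times in Section 3.2 is sharp.

## 6 Appendix

### 6.1 Supermodular Functions

A convex function of an affine function whose coefficients share one sign is supermodular [Topkis, 1998, Lemma 2.6.2].

Let $F$ be supermodular on $\{0,1\}^k$. Each permutation $\pi$ determines a maximal chain from $\mathbf 0$ to $\mathbf 1$. Let $L_F^\pi$ be the affine function that agrees with $F$ on this chain. We use two classical facts [Edmonds, 1970, Lovász, 1983], which appear as Lemmas 1 and 2 in the 2012 preprint of Iancu et al. [2013].

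**[S1]** For every $\pi$, $F\le L_F^\pi$ on $\{0,1\}^k$.

**[S2]** Some convex combination $\sum_\pi\lambda_\pi L_F^\pi$ is at most $\max F$ on $[0,1]^k$.

Suppose $F=\sum_eF_e$, with each $F_e$ convex on the cube and supermodular on its vertices. With the weights from [S2], the functions $\sum_\pi\lambda_\pi L_{F_e}^\pi$ are affine upper bounds on the $F_e$, and their sum is at most $\max F$. This is the supermodular case of Theorem 3 in that preprint.

### 6.2 Technical Results

*Proof of Lemma 5.* We show by backward induction that $g_t$ is nondecreasing on $[y_t^+,\infty)$ and $J_t$ is nondecreasing on $[I_t^+,\infty)$.

The function $h_t$ is convex and nonnegative, and it vanishes at $I_{t+1}^+=y_t^+-r_t$. So it is nondecreasing to the right of that point. For $y\ge y_t^+$ and $d\le r_t$, we have $y-d\ge I_{t+1}^+$. The claim for $J_{t+1}$ therefore implies the claim for $g_t$.

Put $q^+=y_t^+-I_t^+$, so that $c_t(q^+)=0$. Let $I_t^+\le I'\le I$. For any $y$, set $y'=\min\{y,\,I'+q^+\}$. Then $y'-I'$ lies between $y-I$ and $q^+$, so $c_t(y'-I')\le c_t(y-I)$. Also, either $y'=y$ or $y\ge y'\ge y_t^+$, so $g_t(y')\le g_t(y)$. Hence $J_t(I')\le J_t(I)$, which completes the induction.

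Now let $I\le I_t^+$. On $y\ge y_t^+$, both $c_t(y-I)$ and $g_t(y)$ are nondecreasing. So the smallest minimizer is at most $y_t^+$. The second assertion follows in the same way with all inequalities reversed. □

*Proof of Lemma 6.* Ignore degenerate coordinates and rescale the box to a unit cube. The function $F=H+J_t(I)$ is supermodular on the vertices. For each permutation $\pi$, let $y^\pi$ be the affine function that agrees with $y^*(I(d))$ on the chain of $\pi$.

By regularity, each coefficient of $y^\pi$ lies between the corresponding coefficient of $I$ and zero. So $y^\pi$ has properties 1 and 2. In particular, $y^\pi$ and $y^\pi-I$ lie between their values at the two extreme vertices, where $g_t$ and $c_t$ respectively are finite.

Consequently $F^\pi=H+c_t(y^\pi-I)+g_t(y^\pi)$ is finite, convex and supermodular. It agrees with $F$ on the chain of $\pi$, so $F^\pi\le L_F^\pi$ on the cube by [S1] and convexity.

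Take the weights from [S2] and set $y=\sum_\pi\lambda_\pi y^\pi$. Properties 1 and 2 are preserved, and
$$H+c_t(y-I)+g_t(y)\le\sum_\pi\lambda_\pi F^\pi\le\sum_\pi\lambda_\pi L_F^\pi\le\max F.\qquad\square$$

## References

S. Axsäter. Simple solution procedures for a class of two-echelon inventory problems. *Operations Research*, 38(1):64–69, 1990.

A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2):351–376, 2004.

A. Ben-Tal, B. Golany, A. Nemirovski, and J.-P. Vial. Retailer-supplier flexible commitments contracts: A robust optimization approach. *Manufacturing & Service Operations Management*, 7(3):248–271, 2005.

A. Ben-Tal, B. Golany, and S. Shtern. Robust multi-echelon multi-period inventory control. *European Journal of Operational Research*, 199:922–935, 2009.

D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 134:491–531, 2012.

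D. Bertsimas, D. A. Iancu, and P. A. Parrilo. Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research*, 35(2):363–394, 2010.

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

O. El Housni and V. Goyal. On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research*, 46(2), 2021.

A. Georghiou, A. Tsoukalas, and W. Wiesemann. On the optimality of affine decision rules in distributionally robust optimization. Optimization Online, version of June 2025.

D. A. Iancu, M. Sharma, and M. Sviridenko. Supermodularity and affine policies in dynamic robust optimization. *Operations Research*, 61(4):941–956, 2013. Preprint dated March 20, 2012.

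V. Leclère. When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389, 2026.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

H. Lu and B. Sturt. On the sparsity of optimal linear decision rules for a class of robust optimization problems with box uncertainty sets. arXiv:2203.10661, 2022.

A. Muharremoglu and J. N. Tsitsiklis. A single-unit decomposition approach to multiechelon inventory systems. *Operations Research*, 56(5):1089–1103, 2008.

K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

K. Murthy and D. Padmanabhan. Optimality of affine policies in distributionally robust constrained linear control. arXiv:2612.05120, 2026.

M. Qiao and G. Valiant. A theory of selective prediction. In *Conference on Learning Theory*, 2019.

R. T. Rockafellar and R. J.-B. Wets. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Mathematical Programming Study*, 6:170–187, 1976.

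S. Thomä, G. Walther, and M. Schiffer. Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. arXiv:2207.00403, 2022.

D. M. Topkis. *Supermodularity and Complementarity*. Princeton University Press, 1998.

P. Zipkin. On the structure of lost-sales inventory models. *Operations Research*, 56(4):937–944, 2008.
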